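# A Short Proof of the Mirror Descent Bound for MRF Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual decomposition turns the LP relaxation of a Markov Random Field (MRF) into a non-smooth concave problem. Luong, Parpas, Rueckert and Rustem treat this problem by entropy steps followed by Euclidean steps, and state an explicit $O(1/\sqrt K)$ error bound. We give a short, self-contained proof that uses only one phase of any given run. With their stepsizes, it replaces the sum of their two error terms by the larger one. Read with no restrictions, the published statement is false. The multiplier in the bound must be optimal for the second phase, and that phase cannot be arbitrarily short unless the simplexes already contain an optimum. We give a counterexample for each of these two points.

## 1 Introduction

A standard way to bound the minimum energy of an MRF is to split the graph into trees and optimize how the costs are shared among them [1,2]. Komodakis et al. [2] do this by projected subgradient steps. Luong et al. [3] first take multiplicative steps on a product of simplexes, and then take subgradient steps. Their main result, Theorem 1 of [3], states that after $K$ iterations

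$$F^*-\max_{k\le K}F_k\;\le\;\sqrt{\frac2K}\,\sum_{i\in I}\Big(|\theta_i|\sqrt{\ln T_i}+|\lambda_i^*|\,T_i\Big). \tag{1}$$

Here $F^*$ is the dual optimum, $F_k$ is the $k$-th dual value, $\theta_i$ is a unary cost shared by $T_i$ trees, and $\lambda^*$ is an optimal multiplier.

The argument in [3] rests on the general theory of Mirror Descent [4,5]. It needs weighted Bregman distances, weighted norms and their duals, strong convexity of the entropy, a proximal inequality, and an optimization over the weights. The same authors later developed the weighted method for general Cartesian products [6]. Online learning offers a shorter route, in which one bounds the regret on each factor and adds the results [7,8]. This handles parallel updates. It does not by itself handle sequential updates, because each phase freezes one variable and so competes against a different optimum.

We avoid adding the phases. The second variable can absorb any value left in the first, so a long second phase gives the bound on its own, by the expansion of one square. The entropy steps need analysis only when the switch is late. The two estimates we use are classical, and we prove both in full. They are the gradient descent estimate [9] and the exponential weights estimate [10,11].

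This paper contributes the following:

- A proof of (1), in a stronger form, that uses none of the Mirror Descent apparatus listed above. It covers every instance if the second phase has at least $2K/7$ iterations. It covers every switching time if the simplexes contain an optimum, as the argument of [3] tacitly assumes.
- The bound (1) for parallel updates, with no restriction, from the same computation.
- Counterexamples to the unrestricted sequential statement, which show that the fraction $2/7$ cannot be lowered to $1/18$.

## 2 Background

Consider an MRF with node set $V$ and a finite label set $L$, whose edges are divided among acyclic subgraphs called trees. Each index $i=(a,l)\in I=V\times L$ has a unary cost $\theta_i$. Let $T(i)$ be the set of trees containing $a$, and let $T_i=|T(i)|\ge1$.

Let $x$ denote a choice of one labelling for each tree, and let $c(x)$ be its total pairwise cost. The vector $x_i\in\{0,1\}^{T(i)}$ has $x_i(t)=1$ when tree $t$ gives label $l$ to node $a$. The augmented dual of [3] maximizes

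$$F(\rho,\lambda)=\min_x\Big\{c(x)+\sum_{i\in I}\langle\theta_i\rho_i+\lambda_i,\;x_i\rangle\Big\} \tag{2}$$

over $\rho\in\Delta$ and $\lambda\in\Lambda$. These constraints say that each $\rho_i\in\mathbb R^{T(i)}$ is a probability vector and each $\lambda_i\in\mathbb R^{T(i)}$ has sum zero. On this polyhedron $F$ is concave, piecewise linear, and at most the energy of any labelling of the whole graph. Its maximum $F^*$ is therefore attained.

**Absorbing the Simplex Variable:** Let $(\rho^\circ,\lambda^\circ)$ be optimal and let $\bar\rho\in\Delta$ be arbitrary. The vectors $\lambda_i=\lambda_i^\circ+\theta_i(\rho_i^\circ-\bar\rho_i)$ have sum zero, and $(\bar\rho,\lambda)$ produces the same costs in (2) as $(\rho^\circ,\lambda^\circ)$. Hence

$$\max_{\lambda\in\Lambda}F(\bar\rho,\lambda)=F^*\qquad\text{for every }\bar\rho\in\Delta. \tag{3}$$

The simplex variable alone may fall short of the optimum. We denote the shortfall by

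$$\delta=F^*-\max_{\rho\in\Delta}F(\rho,0)\;\ge\;0.$$

## 3 Mirror Descent (MD)

The method starts with every $\rho_i^1$ uniform and $\lambda^1=0$. Iteration $k$ finds any minimizer $x^k$ of (2) at $(\rho^k,\lambda^k)$, records $F_k=F(\rho^k,\lambda^k)$, and takes a step. We write $\hat F=\max_{k\le K}F_k$.

**Subgradient:** The minimizer gives the usual linear upper bound.

**Lemma 1.** *For all $\rho\in\Delta$ and $\lambda\in\Lambda$,*

$$F(\rho,\lambda)-F_k\le\sum_i\theta_i\langle\rho_i-\rho_i^k,x_i^k\rangle+\sum_i\langle\lambda_i-\lambda_i^k,x_i^k\rangle .$$

*Proof.* Substituting $x^k$ in (2) bounds $F(\rho,\lambda)$ from above and gives $F_k$ exactly. Subtract the two expressions. □

**Solution Updates:** The entropy step and the Euclidean step are

$$\rho_i^{k+1}(t)=\frac{\rho_i^k(t)\,e^{s_ix_i^k(t)}}{\sum_{t'}\rho_i^k(t')\,e^{s_ix_i^k(t')}}\,,\qquad\qquad \lambda_i^{k+1}=\lambda_i^k+\eta_i\,g_i^k, \tag{4}$$

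where $g_i^k$ is $x_i^k$ with the mean of its entries subtracted from each entry.

A *sequential* run takes $k_1$ entropy steps, freezes the result $\bar\rho$, and then takes $k_2=K-k_1$ Euclidean steps. For such a run, $\lambda^*$ denotes any solution of the second-phase problem $\max_\lambda F(\bar\rho,\lambda)$. A *parallel* run takes both steps at every iteration. For such a run, $(\rho^*,\lambda^*)$ denotes any optimal pair.

**Stepsizes:** Put $|\lambda_i^*|=\max_t|\lambda_i^*(t)|$. Any larger number, such as the Euclidean norm, may be used instead throughout. The stepsizes are

$$s_i=\operatorname{sign}(\theta_i)\sqrt{\frac{2\ln T_i}{K}},\qquad\qquad\eta_i=|\lambda_i^*|\sqrt{\frac2K}. \tag{5}$$

These are the stepsizes of [3, Theorem 1], obtained by combining equation (18) there with the weights chosen in its proof. The right side of (1) equals $A+B$, where

$$A=\sum_i\theta_is_i,\qquad\qquad B=\sum_i\eta_iT_i .$$

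## 4 Convergence Analysis

The Euclidean estimate comes from the fact that a square is nonnegative, and the entropy estimate from the fact that a probability is at most one. Both use that a random variable $Y\in[0,1]$ has variance at most $\mathbb E(Y-\tfrac12)^2\le\tfrac14$.

### 4.1 Proof of the Bound

In each lemma, the iterations of the phase in question are numbered $1,\dots,n$.

**Lemma 2.** *Over $n$ Euclidean steps starting from zero,*

$$\sum_{k=1}^n\langle\lambda_i^*-\lambda_i^k,x_i^k\rangle\le\Big(\frac K4+\frac n8\Big)\eta_iT_i .$$

*Proof.* If $\eta_i=0$, then $\lambda_i^*=\lambda_i^k=0$. Otherwise, since $\lambda_i^k=\eta_i\sum_{j<k}g_i^j$,

$$0\le\Big\|\lambda_i^*-\eta_i\sum_kg_i^k\Big\|_2^2=\|\lambda_i^*\|_2^2-2\eta_i\sum_k\langle\lambda_i^*-\lambda_i^k,g_i^k\rangle+\eta_i^2\sum_k\|g_i^k\|_2^2 .$$

We have $\|\lambda_i^*\|_2^2\le T_iK\eta_i^2/2$ by (5), and $\|g_i^k\|_2^2\le T_i/4$ by the variance bound. In the inner product we may replace $g_i^k$ by $x_i^k$, because $\lambda_i^*-\lambda_i^k$ has sum zero. Divide by $2\eta_i$. □

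**Lemma 3.** *Over $n$ entropy steps starting from the uniform vector, for every $\rho\in\Delta$,*

$$\sum_{k=1}^n\theta_i\langle\rho_i-\rho_i^k,x_i^k\rangle\le\Big(\frac K2+\frac n8\Big)\theta_is_i .$$

*Proof.* If $s_i=0$, then $\theta_i=0$ or $T_i=1$, and both sides vanish. Otherwise let $h_k(s)=\ln\sum_t\rho_i^k(t)e^{sx_i^k(t)}$. Then $h_k(0)=0$ and $h_k'(0)=\langle\rho_i^k,x_i^k\rangle$. The second derivative $h_k''(s)$ is the variance of $x_i^k$ under weights proportional to $\rho_i^k(t)e^{sx_i^k(t)}$. Taylor's theorem therefore gives Hoeffding's bound $h_k(s)\le s\langle\rho_i^k,x_i^k\rangle+s^2/8$ for all real $s$. Since $\ln T_i=Ks_i^2/2$, every tree $t\in T(i)$ satisfies

$$\begin{aligned}0\ge\ln\rho_i^{n+1}(t)&=-\ln T_i+\sum_k\big(s_ix_i^k(t)-h_k(s_i)\big)\\&\ge s_i\sum_k\big(x_i^k(t)-\langle\rho_i^k,x_i^k\rangle\big)-\Big(\frac K2+\frac n8\Big)s_i^2 .\end{aligned}$$

Multiply by $\rho_i(t)\,\theta_i/s_i\ge0$ and sum over $t$. □

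**Theorem 1.** *Every sequential run satisfies*

$$F^*-\hat F\le\begin{cases}B&\text{if }k_2\ge2K/7,\\ A+\delta&\text{otherwise.}\end{cases}$$

*In particular, (1) holds with $\max\{A,B\}$ in place of $A+B$ whenever $k_2\ge2K/7$, and for every switching time when $\delta=0$. Every parallel run satisfies $F^*-\hat F\le(5A+3B)/8$, and hence (1).*

*Proof.* Suppose $k_2\ge2K/7$. By (3), $F(\bar\rho,\lambda^*)=F^*$. Sum Lemma 1 at this point over the second phase. The $\rho$ terms vanish, so Lemma 2 gives

$$F^*-\hat F\le\Big(\frac K{4k_2}+\frac18\Big)B\le B .$$

Otherwise $k_1>5K/7$. Choose $\rho$ with $F(\rho,0)=F^*-\delta$, and sum Lemma 1 at $(\rho,0)$ over the first phase. The $\lambda$ terms vanish, so Lemma 3 gives

$$F^*-\delta-\hat F\le\Big(\frac K{2k_1}+\frac18\Big)A\le A .$$

For a parallel run, sum Lemma 1 at $(\rho^*,\lambda^*)$ over all iterations and apply Lemmas 2 and 3 with $n=K$. □

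**Remarks.** The first case uses no property of the entropy steps. They matter there only through the size of the remaining correction $\lambda^*$.

The gap in [3] is in the proof of its Lemma 4. There, $\sum_k(F^*-F_k)$ is bounded by the $\rho$ terms of the first phase plus the $\lambda$ terms of the second. The subgradient inequality justifies this when $F(\rho^*,0)=F^*$ and $F(\bar\rho,\lambda^*)=F^*$. These conditions amount to $\delta=0$ and our definition of $\lambda^*$, so Theorem 1 covers them. Moreover, Lemmas 2 and 3 bound that same sum of terms by $K(A+B)$ for every switching time, without using optimality of $\rho^*$ or $\lambda^*$. They therefore give (1) on every run for which this step of [3] is valid.

### 4.2 Discussion

**Switching Criteria:** The condition $\delta=0$ is necessary as well as sufficient for (1) to hold for all $K$ and all switching times. Indeed, if $k_2\le1$, then every evaluated point has $\lambda=0$, so the error is at least $\delta$. The multiplier constructed in Section 2 satisfies $|\lambda_i^*|\le|\lambda_i^\circ|+|\theta_i|$, so the right side of (1) tends to zero as $K$ grows.

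In practice, [3] switches when the number of nodes on which the trees disagree has failed to decrease for $\sigma$ iterations. Measured against its best value so far, this number can decrease at most $|V|$ times, so $k_1\le1+\sigma(|V|+1)$. The first case of Theorem 1 then applies to every instance once $K\ge\frac75\big(1+\sigma(|V|+1)\big)$. Capping the first phase at $5K/7$ iterations makes it apply for all $K$.

**Adaptive Stepsize:** As in [3], the theorem concerns stepsizes that depend on $K$ and on a bound for $|\lambda_i^*|$. The implementation in [3] uses varying stepsizes and an estimate based on the duality gap. We make no claim about that heuristic.

## 5 Counterexamples

Both examples use two trees. Each tree contains every node, possibly as an isolated one, so $T_i=2$.

**A Multiplier from an Arbitrary Optimal Pair:** Take the path $a',a,b$ with labels $y\in\{0,1\}$. Tree 1 has the edge $ab$, which costs $2$ if $y_a\ne y_b$ and $0$ otherwise. Tree 2 has the edge $a'a$, which costs $-2y_a$. The only nonzero unary cost is $\theta_{b,1}=2$. Write $\lambda_{a,1}=(u,-u)$ and $2\rho_{b,1}=(v,2-v)$. When all other multipliers vanish,

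$$F=\min\{0,\,u+v,\,2+u,\,2+v\}+\min\{0,\,-2-u\}+\min\{0,\,2-v\}.$$

The all-zero labelling shows $F^*\le0$, so $(u,v)=(-2,2)$ is optimal and $F^*=0$.

Suppose this pair supplies $\lambda^*$ in (1) and (5). At the starting point $(u,v)=(0,1)$, both trees give $b$ the label $0$, so the entropy steps change nothing. The Euclidean steps move only $u$. Hence $F_k\le(u+1)+(-2-u)=-1$ throughout, while the right side of (1) tends to zero. With this choice of $\lambda^*$, the bound fails for large $K$ at every switching time.

**A Short Second Phase:** We adapt the span argument for non-smooth lower bounds [12]. Hadamard matrices serve a similar purpose in [13]. Let $n=4^m$ with $m\ge1$. Take the $m$-th Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. Its rows $w_1,\dots,w_n\in\{\pm1\}^n$ are orthogonal, and each has sum $\sqrt n$.

The trees are two stars with different centres and the same $n$ leaves. All unary costs are zero. Through the pairwise costs, each label of a centre forces one word on the leaves. Tree 1 permits the words $w_j$ at cost $0$. Tree 2 permits the words $-w_j$ at cost $0$, and the word $w_1$ at cost $2\sqrt n$. All other configurations have a finite cost so large that they are never minimizers at the points considered below.

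Consider multipliers that charge $\pm u_a$ in tree 1 for label $\pm1$ at leaf $a$, charge the opposite in tree 2, and vanish elsewhere. With $\mu(u)=\min_j\langle w_j,u\rangle$, they give

$$F=\mu(u)+\min\{\mu(u),\;2\sqrt n-\langle w_1,u\rangle\}.$$

The word $w_1$ is permitted in both trees, so $F^*\le2\sqrt n$. The point $u=(1,\dots,1)$ attains this value for every $\rho$. Taking it as $\lambda^*$ gives $A=0$ and $B=4n\sqrt{2/K}$.

The iterates keep the form above, and each Euclidean step adds to $u$ a combination of at most two rows. If $k_2\le n/2$, every evaluated $u$ is therefore orthogonal to some row, and $F_k\le2\mu(u)\le0$. For $K=9n$ and $k_2=K/18$, we obtain

$$F^*-\hat F\ge2\sqrt n>\tfrac{4\sqrt2}{3}\sqrt n=A+B .$$

## 6 Conclusion

The bound of Luong et al. follows from the analysis of a single phase. If the Euclidean phase receives at least $2/7$ of the iterations, one expanded square proves it without the entropy term. If the switch comes later, the entropy phase proves it up to the shortfall $\delta$, which cannot be omitted in general. The smallest fraction that guarantees (1) on all instances lies between $1/18$ and $2/7$, and we have not determined it.
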